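\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xX}{\mathcal{X}}
\newcommand{\hH}{\mathcal{H}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\hx}{\hat x}
\newcommand{\RD}{R^{\mathrm{duel}}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{Regret Bounds for Kernelized Dueling Bandits\\ via a Direct Supermartingale Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the high-probability regret bound of \citet{KK21} for \emph{information-directed sampling (IDS)} with kernelized dueling feedback. Their proof rests on a general regret bound for randomized policies, which in turn combines two martingale concentration results. We replace this machinery by one observation: after scaling, the exponential of \emph{squared regret over time minus information gain} is a supermartingale. Checking this takes a few lines and amounts to completing a square. The bound we obtain holds for the same algorithm, has explicit constants, and is valid at all horizons simultaneously. The only probability bound that we use without proof is Ville's inequality.
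\end{abstract}

\section{Introduction}

In Bayesian optimization, a learner maximizes an unknown function $f$ from noisy evaluations. If an adversary adds an offset to each evaluation, only differences of function values can be learned. \citet{KK21} handle this situation by a reduction to dueling bandits, for which they propose an efficient version of IDS. Their main theorem says that, with probability at least $1-\delta$, the regret after $n$ duels is
\begin{align}
  \RD_n \leq \oO\Big(\sqrt{n\beta_{n}\big(\gamma_n+\log\tfrac1\delta\big)}\Big)\,, \label{eq:goal}
\end{align}
where $\beta_n$ is a confidence coefficient and $\gamma_n$ is the information gained along the realized trajectory.

The obstacle in proving \eqref{eq:goal} is that IDS randomizes. The algorithm controls the \emph{conditional means} of regret and information, whereas \eqref{eq:goal} relates their \emph{realized sums}. The existing proof passes from regret to its conditional mean, applies Cauchy--Schwarz over the rounds, and then passes from the conditional mean of the information back to $\gamma_n$. Each passage needs its own concentration inequality.

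\paragraph{Contributions}
We show that all three steps can be dropped. If $S_t$ is one plus the rescaled regret before round $t$, then
\begin{align*}
  \exp\Big(\frac{S_t^2}{4t}-\gamma_{t-1}\Big)
\end{align*}
is a supermartingale, and \eqref{eq:goal} is the statement that it never becomes large. No sums of conditional means or variances appear, and there is no peeling, no union bound over time and no parameter to tune. We also prove the confidence bound that the original analysis cites, so that the argument is self-contained. As a by-product, the gap-dependent bound of \citet{KK21} follows in the same way, with $\log\frac1\delta$ in place of $\log\frac n\delta$.

\subsection{Related Work}

IDS and the information ratio are due to \citet{RVR14}, and the frequentist version to \citet{KK18}. The proof of \eqref{eq:goal} by \citet{KK21} invokes Lemma~1 of \citet{KLK20}, which extends Theorem~1 of \citet{KK18}. In the latter, the first passage described above uses the inequality of \citet{Freedman75} with peeling and a union bound. The second uses a concentration inequality for conditional means, which is derived from a result of \citet{FGL15} by the method of mixtures. Multiplicative Chernoff bounds for martingales can be substituted for these tools, but this leaves the three steps in place. The short IDS analyses of \citet{KLVS21} and \citet{KLK23} concern expected regret, where both passages reduce to the tower rule, and they do not give \eqref{eq:goal}. Later work on kernelized dueling bandits \citep[e.g.,][]{PKK24,Kayal25} studies other algorithms under binary feedback.

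Several ingredients below are not ours. The algorithm and the reductions are from \citet{KK21}. So are the two ideas behind Lemma~\ref{lem:round}, namely to bound the true gaps by the estimated ones and to compare IDS with an optimistic action. Gap-dependent bounds on the information ratio appear there and in \citet{KLVS21}. Lemma~\ref{lem:conf} is the confidence bound of \citet{APS11} and \citet{AY12}, in the sharper form given by \citet{FRKP23} and \citet{FR25}; see also \citet{KKMM25}. Our proof of it carries out their Gaussian mixture argument one round at a time. What we add is the supermartingale in the proof of Theorem~\ref{thm:main}, which we have not seen elsewhere. Its antecedents are discussed in Section~\ref{ss:betting}.

\section{Setting}

The objective $f:\xX\to\RR$ is defined on a compact set $\xX\subset\RR^d$ and belongs to a reproducing kernel Hilbert space $\hH$ with kernel $k$. We write $k_x=k(\cdot,x)$ and assume $k(x,x)\le1$ and $\|f\|\le B$, so that $|f(x)|\le B$. The gap of an action is $\Delta(x)=f(x^*)-f(x)$, where $x^*$ maximizes $f$.

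In round $t$ the learner selects a pair $x_t^1,x_t^2\in\xX$ and receives
\begin{align}
  d_t=f(x_t^1)-f(x_t^2)+\xi_t\,. \label{eq:duel}
\end{align}
Let $\fF_t$ be the history at the end of round $t$ and $\EE_t=\EE[\,\cdot\mid\fF_{t-1}]$. The noise is conditionally $\rho^2$-sub-Gaussian, meaning that
\begin{align}
  \EE\big[e^{\theta\xi_t}\,\big|\,\fF_{t-1},x_t^1,x_t^2\big]\le e^{\theta^2\rho^2/2}\qquad\text{for all }\theta\in\RR\,. \label{eq:noise}
\end{align}
The constants $B,\rho>0$ are known. Both actions count towards the regret:
\begin{align*}
  r_t=\Delta(x_t^1)+\Delta(x_t^2)\,,\qquad \RD_n=\sum_{t=1}^n r_t\,.
\end{align*}
As in the original work, we take for granted that the optima in the definition of the algorithm are attained and selected measurably.

We use two standard facts. The first is the inequality of \citet{Ville39}: if $(Z_t)_{t\ge1}$ is a non-negative supermartingale with deterministic $Z_1>0$, and $\alpha\in(0,1)$, then with probability at least $1-\alpha$ we have $Z_t\le Z_1/\alpha$ for all $t$. The second is
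\begin{align}
  \frac{x}{1+x}\le\log(1+x)\le x\qquad\text{for }x\ge0\,. \label{eq:log}
\end{align}

\section{Reduction to Dueling Bandits}\label{sec:reduction}

This section is needed only for Corollary~\ref{cor:bias}. In the confounded problem, an evaluation at $x$ returns $f(x)+b+\epsilon$, where $b$ is an adversarial bias and $\epsilon$ is conditionally $\sigma^2$-sub-Gaussian. The regret $R_n$ is the sum of the gaps of the first $n$ evaluated points. \citet{KK21} simulate a duel $(x^1,x^2)$ in two ways. Both use a fresh uniform sign $s\in\{\pm1\}$, which is $1$-sub-Gaussian.

\paragraph{Two-Point Reduction}
Evaluate both points, in an order determined by $s$, and subtract the outcome at $x^2$ from the outcome at $x^1$. Suppose that the two biases are fixed before $s$ is drawn and satisfy $|b-b'|\le D_{\max}$. The noise in \eqref{eq:duel} is $s(b-b'+\epsilon-\epsilon')$, so \eqref{eq:noise} holds with $\rho^2=D_{\max}^2+2\sigma^2$.

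\paragraph{One-Point Reduction}
Evaluate $x^1$ if $s=1$ and $x^2$ otherwise, and multiply the outcome by $2s$. Suppose that the bias is fixed before $s$ is drawn and satisfies $|b|\le C_{\max}$. The noise is $s\big(f(x^1)+f(x^2)+2b+2\epsilon\big)$, so \eqref{eq:noise} holds with $\rho^2=4(B+C_{\max})^2+4\sigma^2$. The term $B$ accounts for $f(x^1)+f(x^2)$ and is missing from the constant stated in the original paper.

\section{Information-Directed Sampling}

Fix a regularizer $\lambda>0$ and a confidence level $\delta\in(0,1)$, and define the constants
\begin{align*}
  c=1+\frac4\lambda\,,\qquad \kappa=\frac B\rho\sqrt{2\lambda\log\tfrac1\delta}\,.
\end{align*}

\paragraph{Kernel Regression for Dueling Feedback}
Let $a_t=k_{x_t^1}-k_{x_t^2}$, so that $d_t=\ip{f,a_t}+\xi_t$. Writing $\|v\|_A^2=\ip{v,Av}$, the least-squares estimate and its uncertainty are given by
\begin{align*}
  V_t=\lambda\eye+\sum_{s<t}a_s\otimes a_s\,,\qquad
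  \hat f_t=V_t^{-1}\sum_{s<t}d_sa_s\,,\qquad
  \psi_t(x,z)=\|k_x-k_z\|_{V_t^{-1}}^2\,.
\end{align*}
Since $\|k_x-k_z\|\le2$, we always have $1+\psi_t(x,z)\le c$. The information gain of a pair, the total information gain and the confidence coefficient are
\begin{gather*}
  I_t(x,z)=\log\big(1+\psi_t(x,z)\big)\,,\qquad
  \gamma_n=\sum_{t=1}^nI_t(x_t^1,x_t^2)\,,\\
  \beta_t^{1/2}=\rho\sqrt{\gamma_{t-1}+2\log\tfrac1\delta}+\sqrt\lambda B\,.
\end{gather*}
These are the quantities of \citet{KK21} in operator notation. Indeed, if $K_t$ is the Gram matrix of $a_1,\dots,a_{t-1}$, the Woodbury identity gives their kernel expressions for $\hat f_t$ and $\psi_t$, and taking Schur complements gives $\gamma_{t-1}=\log\det(\eye+\lambda^{-1}K_t)$.\footnote{Apart from two misprinted squares, their formula for the uncertainty equals our $\lambda\psi_t$. Their determinant identity for $\gamma_n$ presumes $\lambda=1$, where the two agree, and our normalization makes that identity and the confidence bound valid for every $\lambda$. If the algorithm is instead run with $\lambda\psi_t$ for some $\lambda>1$, then \eqref{eq:conf} remains true, and the proofs that follow it apply with $c=5$ and with $\gamma_n$ the sum of the resulting information gains.}

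Let $\cC_t\in\fF_{t-1}$ be the event $\|\hat f_t-f\|_{V_t}^2\le\beta_t$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta e^{-\kappa}$, the event $\cC_t$ holds for all $t\ge1$.
\end{lemma}

\begin{proof}
Put $v_t=V_t(\hat f_t-f)=\sum_{s<t}\xi_sa_s-\lambda f$ and $Q_t=\|v_t\|_{V_t^{-1}}^2=\|\hat f_t-f\|_{V_t}^2$. Condition on $\fF_{t-1}$ and the pair played in round $t$. This fixes $\psi=\ip{a_t,V_t^{-1}a_t}$ and $h=\ip{a_t,V_t^{-1}v_t}$. By the Sherman--Morrison formula,
\begin{align*}
  Q_{t+1}-Q_t=2h\xi_t+\psi\xi_t^2-\frac{(h+\psi\xi_t)^2}{1+\psi}=\xi_t^2-\frac{(\xi_t-h)^2}{1+\psi}\,.
\end{align*}
Let $M_t=\exp\big(Q_t/(2\rho^2)-\gamma_{t-1}/2\big)$, and let $\EE_G$ integrate over an independent $G\sim\mathcal N(h,\rho^2\psi)$. The formula for the convolution of two Gaussians gives
\begin{align*}
  \frac{M_{t+1}}{M_t}
  =\frac{1}{\sqrt{1+\psi}}\exp\Big(\frac{\xi_t^2}{2\rho^2}-\frac{(\xi_t-h)^2}{2\rho^2(1+\psi)}\Big)
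  =\EE_G\exp\Big(\frac{\xi_t^2-(\xi_t-G)^2}{2\rho^2}\Big)\,.
\end{align*}
The last exponent equals $\theta\xi_t-\theta^2\rho^2/2$ with $\theta=G/\rho^2$, so $M_t$ is a supermartingale by \eqref{eq:noise}. Since $Q_1\le\lambda B^2$, Ville's inequality shows that with probability at least $1-\delta e^{-\kappa}$, for all $t$,
\begin{align*}
  Q_t\le\lambda B^2+\rho^2\big(\gamma_{t-1}+2\log\tfrac1\delta\big)+2\rho^2\kappa\le\beta_t\,.
\end{align*}
The last step holds because $2\rho^2\kappa$ is at most the cross term in the square that defines $\beta_t$.
\end{proof}

\paragraph{Gap Estimate}
Let $\hx_t$ maximize $\hat f_t$. For $z\in\xX$, define the empirical gap and the confidence width
\begin{align*}
  g_t(z)=\hat f_t(\hx_t)-\hat f_t(z)\ge0\,,\qquad w_t(z)=\sqrt{\beta_t\psi_t(\hx_t,z)}\,.
\end{align*}
Since $|\ip{\hat f_t-f,a}|\le\|\hat f_t-f\|_{V_t}\|a\|_{V_t^{-1}}$ for every $a\in\hH$, on $\cC_t$ we have
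\begin{align}
  |f(\hx_t)-f(z)-g_t(z)|\le w_t(z)\qquad\text{for all }z\in\xX\,. \label{eq:conf}
\end{align}
The algorithm estimates $\Delta(z)$ by $\delta_t+g_t(z)$, where
\begin{align}
  \delta_t=\max_{z\in\xX}\big(w_t(z)-g_t(z)\big)\ge0\,. \label{eq:delta}
\end{align}
We denote by $u_t$ an \emph{optimistic action}, that is, a maximizer in \eqref{eq:delta}.

\paragraph{(Approximate) Information-Directed Sampling}
In round $t$, Algorithm~1 of \citet{KK21}, which we simply call IDS, computes
\begin{align}
  (z_t,p_t)\in\operatorname*{arg\,min}_{z\in\xX,\;p\in[0,1]}\Psi_t(z,p)\,,\qquad
  \Psi_t(z,p)=\frac{\big(\delta_t+p\,g_t(z)\big)^2}{p\,I_t(\hx_t,z)}\,, \label{eq:ids}
\end{align}
where $0/0=0$ and $x/0=\infty$ for $x>0$. With probability $p_t$ it plays $(\hx_t,z_t)$. Otherwise it plays $(\hx_t,\hx_t)$, in which case $a_t=0$ and we set $d_t=\xi_t=0$.

The next lemma contains everything that the main proof needs to know about this rule. It is stated for the rescaled regret and the realized information of a single round,
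\begin{align*}
  X_t=\frac{r_t\one_{\cC_t}}{3c\sqrt{\beta_t}}\,,\qquad Y_t=I_t(x_t^1,x_t^2)\,.
\end{align*}

\begin{lemma}\label{lem:round}
For all $t\ge1$, we have $0\le X_t\le\frac13$ and $\EE_t[e^{-Y_t}]\le1-(\EE_tX_t)^2$.
\end{lemma}

\begin{proof}
The first claim follows from $r_t\le4B\le c\sqrt\lambda B\le c\sqrt{\beta_t}$. For the second, put $m_t=\delta_t+p_tg_t(z_t)$. On $\cC_t$, \eqref{eq:conf} and \eqref{eq:delta} give for all $z\in\xX$
\begin{align}
  \Delta(\hx_t)\le w_t(x^*)-g_t(x^*)\le\delta_t\,,\qquad
  f(\hx_t)-f(z)\le g_t(z)+w_t(z)\le\delta_t+2g_t(z)\,, \label{eq:gaps}
\end{align}
and therefore
\begin{align}
  \EE_tr_t=2\Delta(\hx_t)+p_t\big(f(\hx_t)-f(z_t)\big)\le3m_t\,. \label{eq:regret}
\end{align}
Next, with $\psi=\psi_t(\hx_t,z_t)$, we use \eqref{eq:log} and $1+\psi\le c$ to get
\begin{align}
  p_tI_t(\hx_t,z_t)\le c\,\frac{p_t\psi}{1+\psi}=c\big(1-\EE_t[e^{-Y_t}]\big)\,. \label{eq:info}
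\end{align}
Finally, $\delta_t+g_t(u_t)=w_t(u_t)$, so another use of \eqref{eq:log} yields
\begin{align*}
  \frac{m_t^2}{p_tI_t(\hx_t,z_t)}=\Psi_t(z_t,p_t)\le\Psi_t(u_t,1)=\frac{\beta_t\psi_t(\hx_t,u_t)}{I_t(\hx_t,u_t)}\le c\beta_t\,.
\end{align*}
The last three displays give $(\EE_tX_t)^2\le m_t^2/(c^2\beta_t)\le1-\EE_t[e^{-Y_t}]$.
\end{proof}

\subsection{Regret Bounds}

We can now state the main result. Let $L=\log\frac2\delta+\log(1+\frac1\kappa)$.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the regret of IDS satisfies, simultaneously for all $n\ge1$,
\begin{align*}
  \RD_n\le6c\sqrt{(n+1)\,\beta_n\,(\gamma_n+L)}\,.
\end{align*}
With probability at least $1-2\delta$, the same holds with $\log\frac2\delta$ in place of $L$.
\end{theorem}

For $\delta\le\frac12$ we have $1/\kappa\le\rho/(\sqrt\lambda B)$. Treating $\rho$, $B$ and $\lambda$ as constants, as \citet{KK21} do, we get $L=\log\frac1\delta+\oO(1)$. The first statement therefore gives \eqref{eq:goal}, which is their Theorem~1. The only purpose of $\kappa$ is to reach failure probability $\delta$ without changing the algorithm. The original argument intersects two events of probability $1-\delta$, so it corresponds to the second statement, whose constant depends on neither $\rho$ nor $B$ and equals $30$ for $\lambda=1$.

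The one-point reduction has $R_n\le\RD_n$, and the two-point reduction has $R_{2n}=\RD_n$. This gives the guarantee for biased observations.

\begin{corollary}\label{cor:bias}
Run IDS through either reduction of Section~\ref{sec:reduction}, under the corresponding assumption on the bias and with the corresponding $\rho$. Then the bounds of Theorem~\ref{thm:main} hold for $R_n$ in the one-point case and for $R_{2n}$ in the two-point case.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_t=1+\sum_{s<t}X_s$. We claim that
\begin{align*}
  N_t=\exp\Big(\frac{S_t^2}{4t}-\gamma_{t-1}\Big)
\end{align*}
is a supermartingale. Put $\eta=S_t/(t+1)\in[0,1]$ and $\mu=\EE_tX_t$, both of which are $\fF_{t-1}$-measurable. Since $X_t\le S_t$,
\begin{align}
  \frac{S_{t+1}^2}{t+1}-\frac{S_t^2}{t}=\frac{(2S_t+X_t)X_t}{t+1}-\frac{S_t^2}{t(t+1)}\le3\eta X_t-\eta^2\,. \label{eq:increment}
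\end{align}
For $x\in[0,\frac13]$, \eqref{eq:log} gives $\frac34x\le\log(1+x)$, and hence for any $y\ge0$,
\begin{align}
  e^{3x/4-y}\le(1+x)e^{-y}\le x+e^{-y}\,. \label{eq:exp}
\end{align}
We apply \eqref{eq:increment}, then \eqref{eq:exp} with $x=\eta X_t$ and $y=Y_t$, then Lemma~\ref{lem:round}, and complete the square:
\begin{align*}
  \EE_t\Big[\frac{N_{t+1}}{N_t}\Big]
  \le e^{-\eta^2/4}\,\EE_t\big[\eta X_t+e^{-Y_t}\big]
  \le e^{-\eta^2/4}\big(1+\eta\mu-\mu^2\big)
  \le e^{-\eta^2/4}\Big(1+\frac{\eta^2}4\Big)\le1\,.
\end{align*}
This proves the claim.

As $N_1=e^{1/4}<2$, Ville's inequality shows that with probability at least $1-\alpha$, we have $N_{n+1}\le2/\alpha$ for all $n$. If in addition every $\cC_t$ holds, then, because $\beta_t$ is non-decreasing,
\begin{align*}
  \RD_n\le3c\sqrt{\beta_n}\,S_{n+1}\le6c\sqrt{(n+1)\,\beta_n\big(\gamma_n+\log\tfrac2\alpha\big)}\,.
\end{align*}
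By Lemma~\ref{lem:conf}, the total failure probability is at most $\alpha+\delta e^{-\kappa}$. For the first statement take $\alpha=\delta\kappa/(1+\kappa)$ and use $e^{-\kappa}\le1/(1+\kappa)$. For the second take $\alpha=\delta$.
\end{proof}

Inequality \eqref{eq:exp} also gives the gap-dependent bound \citep[Theorem~2]{KK21}, now uniformly in $n$ and without the additive $\log n$.

\begin{theorem}\label{thm:gap}
Suppose that $\xX$ is finite and $x^*$ is unique, and let $\Dmin=\min_{x\ne x^*}\Delta(x)$. With probability at least $1-\delta$, simultaneously for all $n\ge1$,
\begin{align*}
  \RD_n\le32c^2\,\Dmin^{-1}\,\beta_n\,(\gamma_n+L)\,.
\end{align*}
\end{theorem}

\begin{proof}
With $m_t$ as in the proof of Lemma~\ref{lem:round}, we first show that on $\cC_t$,
\begin{align}
  \Dmin\,m_t\le8c\beta_t\,p_tI_t(\hx_t,z_t)\,. \label{eq:gapround}
\end{align}
If $\delta_t=0$, then $p=0$ makes the ratio in \eqref{eq:ids} vanish, so $m_t=0$. Otherwise $w=w_t(u_t)=\delta_t+g_t(u_t)$ is positive, and hence $u_t\ne\hx_t$. One of these two actions is suboptimal, and by \eqref{eq:gaps} both have gap at most $2w$. Thus $\Dmin\le2w$. Using $g_t(u_t)\le w$, $I_t(\hx_t,u_t)\ge w^2/(c\beta_t)$ and $\delta_t\le m_t$, we find
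\begin{align*}
  \frac{m_t^2}{p_tI_t(\hx_t,z_t)}\le\Psi_t\Big(u_t,\frac{\delta_t}w\Big)\le\frac{4c\beta_t\delta_t}{w}\le\frac{8c\beta_tm_t}{\Dmin}\,,
\end{align*}
which gives \eqref{eq:gapround}.

Now let $X_t'=\Dmin r_t\one_{\cC_t}/(24c^2\beta_t)$. Both $\Dmin$ and $r_t$ are at most $c\sqrt{\beta_t}$, so $X_t'\le\frac13$. By \eqref{eq:regret}, \eqref{eq:gapround} and \eqref{eq:info}, we have $\EE_t[X_t'+e^{-Y_t}]\le1$. It follows from \eqref{eq:exp} that $\exp\big(\frac34\sum_{s<t}X_s'-\gamma_{t-1}\big)$ is a supermartingale. Ville's inequality with $\alpha=\delta\kappa/(1+\kappa)$ gives $\sum_{t\le n}X_t'\le\frac43(\gamma_n+L)$ for all $n$, and we conclude with Lemma~\ref{lem:conf} as before.
\end{proof}

\subsection{A Connection to Betting}\label{ss:betting}

Potentials that are exponential in $S_t^2/t$ are familiar from the normal mixture martingale of \citet{Robbins70} and from coin betting \citep{OP16}, where the fraction wagered is a running average like our $\eta$. In those settings the potential is divided by a factor of order $\sqrt t$, which leads to a $\log t$ term in the resulting bounds. No such factor is needed here. Regret is non-negative, so the term $X_t^2$ in \eqref{eq:increment} is absorbed by $S_tX_t$. The remaining expected growth $\eta\mu$ is offset by $\mu^2$, which comes from the information gain, and by $\eta^2/4$, which comes from the increase of the denominator $t$.

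\section{Conclusion}

We proved the high-probability regret bound for kernelized dueling IDS by exponentiating the desired inequality and checking it one round at a time. This removes the general IDS regret bound, and the concentration results behind it, from the analysis. The supermartingale step uses nothing about the algorithm beyond Lemma~\ref{lem:round}, so it applies unchanged to any randomized policy that satisfies the same one-round inequalities.

\end{document}
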